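# Sharp Limits for Quantile Forecasts from Order-Blind Realized Measures under Lognormal Stochastic Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Realized variance, semivariances and power variations do not change when a day's returns are permuted. We find the smallest tick loss attainable from such order-blind data as the number $M$ of intraday returns grows. The model has no jumps, Brownian log-volatility with daily standard deviation $\varepsilon$, and leverage correlation $|\rho|<1$. If $M^{-1/(2k)}\ll\varepsilon\ll M^{-1/(2k+2)}$, the sorted returns are worth exactly as much as the daily return and the first $k$ moments of the intraday log-volatility path. For $k=1$ and a long history, the best order-blind forecast of a quantile of next-day realized volatility has $\big(1+\tfrac12\sqrt{3(1-\rho^2)}\big)^{1/2}$ times the loss attainable from the ordered returns. A linear quantile model attains this bound. Semivariances attain the same expression with $\rho^2$ multiplied by $8/(3\pi)$. For fixed $\varepsilon$ and no leverage, the limit is the loss given the daily occupation measures of volatility, and a gap remains.

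**JEL:** C14, C22, C53, C58

**Keywords:** conditional quantiles, realized measures, semivariance, lower bounds, local time

## 1 Introduction

Forecasts based on high-frequency prices usually begin by reducing each day to a few realized measures. Žikeš and Baruník (2013) use such measures in linear quantile regressions for returns and realized volatility. They find that downside semivariance dominates upside semivariance although jumps matter little, and that implied volatility adds to the realized measures. They close by leaving open whether other models based on realized measures could do better.

This paper answers that question for a large class of measures in a lognormal stochastic volatility model. Call a statistic *order-blind* if it is unchanged by permutations of the returns within each day. The daily return, realized variance, both semivariances, power variations, realized skewness and realized quantiles are all order-blind. So is any forecast computed from them, however nonlinear and however its parameters are estimated. We compute the limit of the smallest tick loss in this class.

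Let $\varepsilon$ be the daily volatility of volatility and $M$ the number of intraday returns. We obtain three main results.

First, when $\varepsilon$ tends to zero, the limiting loss is constant between the thresholds $\varepsilon=M^{-1/2},M^{-1/4},M^{-1/6},\dots$. On the $k$-th step, the daily return and $k$ power variations are optimal. On every step they are strictly worse than the ordered returns.

Second, on the first step the bound is explicit and a linear quantile model attains it. Under leverage, semivariances improve on realized variance even though the price never jumps, but they fall short of the bound.

Third, without leverage the gap persists for fixed $\varepsilon$, including in a stationary model.

The cost of time aggregation for linear forecasts is well understood. It goes back to Working (1960), and was worked out for realized variance by Barndorff-Nielsen and Shephard (2002), Meddahi (2003) and Andersen, Bollerslev and Meddahi (2004). Ghysels, Santa-Clara and Valkanov (2006), Patton and Sheppard (2015) and Kim, Oh and Wang (2021) study richer regressors. This work evaluates given statistics. It does not exclude that some other function of the $M$ sorted returns recovers what aggregation has lost, and we know of no earlier bound that does. Li, Todorov and Tauchen (2013) show that the occupation measure of volatility can be estimated. Our bounds are a converse for order-blind data.

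Sorted samples of independent observations are studied by Tang and Polyanskiy (2023) and Han and Niles-Weed (2024). The additional difficulty here is leverage: the shocks being sorted also drive the volatility path that scales them. We use the block approximation idea of Mykland and Zhang (2009) and moment matching as in Wu and Yang (2020). The limiting problem involves Brownian motion conditioned on its local time, a subject opened by Warren and Yor (1998) and Aldous (1998).

Section 2 sets up the model and Section 3 describes the information in sorted returns. Section 4 gives the bounds, Section 5 treats fixed $\varepsilon$, and Section 6 concludes. Proofs are in the Appendix.

## 2 Theoretical Framework

Let $B$ and $B'$ be independent standard Brownian motions with filtration $(\mathcal F_t)$. The logarithmic price is

$$X_t=\int_0^t\sigma_s\,dW_s,\qquad \sigma_t=e^{\varepsilon B_t},\qquad W=\rho B+\bar\rho B',\qquad \bar\rho=\sqrt{1-\rho^2}.\tag{1}$$

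Day $t$ is the interval $[t-1,t]$. By Brownian scaling, letting $\varepsilon\to0$ is the same as shortening the aggregation period in a fixed model.

Write $x_{t,i}$ for $\sqrt M$ times the $i$-th of the $M$ equally spaced returns on day $t$. The daily return, semivariances and realized variance are

$$r_t=M^{-1/2}\sum_i x_{t,i},\qquad RS_t^{\pm}=M^{-1}\sum_i x_{t,i}^2\mathbf 1\{\pm x_{t,i}>0\},\qquad RV_t=RS_t^++RS_t^-.$$

Let $S_t$ be the vector $(x_{t,i})_i$ sorted in increasing order, and let $S=(S_1,\dots,S_T)$. A forecast made at time $T$ is order-blind if it is a measurable function of $S$. It may depend on $M$, $\varepsilon$ and $\rho$.

Žikeš and Baruník also use median realized variance, which is not order-blind. It enters their regressors only when a jump test rejects. For fixed $T$, our lower bounds therefore cover those regressors if the probability of a false rejection tends to zero. They do not cover option prices.

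Fix $\alpha\in(0,1)$ and let $L_\alpha(e)=(\alpha-\mathbf 1\{e<0\})e$ be the tick loss. For an information set $\mathcal A$, define

$$R(Y\mid\mathcal A)=\inf_{q\ \mathcal A\text{-measurable}}\mathbb E L_\alpha(Y-q),\qquad \Lambda_{T,M}(\mathcal A)=\frac{R(RV_{T+1}^{1/2}\mid\mathcal A)}{R(RV_{T+1}^{1/2}\mid\mathcal F_T)}.$$

Limits are taken as $M\to\infty$ with $T$ fixed. Longer samples do not escape the lower bounds, because

$$\Lambda_{T+1,M}(S)\ge\Lambda_{T,M}(S).\tag{2}$$

To see this, reveal $\mathcal F_1$ to the forecaster. The later returns are $e^{\varepsilon B_1}$ times those of an independent copy of (1), and the factor $\mathbb Ee^{\varepsilon B_1}$ cancels from the ratio.

## 3 The Information in Sorted Returns

Put

$$w_t=W_t-W_{t-1},\qquad m_{t,j}=\int_{t-1}^tB_s^j\,ds,\qquad G_k=(w_t,m_{t,j}:\ t\le T,\ j\le k),$$

where $k\in\{1,2,\dots,\infty\}$. Let $\ell_t$ be the occupation density of $B$ on day $t$. Knowing $G_\infty$ is the same as knowing all the $w_t$ and $\ell_t$. We use the following assumptions.

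**(A1)** The price follows (1) with a fixed $|\rho|<1$.

**(A2)** $\varepsilon=\varepsilon_M$ satisfies $\liminf\varepsilon\sqrt M>0$ and $\varepsilon\log^4M\to0$.

**(A3)** Either $k=\infty$, or $k$ is finite and $\varepsilon^{k+1}\sqrt M\to0$.

We now simulate data from $G_k$ alone. Draw compactly supported probability measures $\nu_1,\dots,\nu_T$ such that $\nu_t$ has moments $m_{t,j}$ for $j\le k$. Their law must depend only on these moments, and not on $M$. One choice is the daily occupation measures of a fresh Brownian path conditioned on the moments. For $k=1$ the point masses at $m_{t,1}$ will do.

Next draw $u_{t,i}$ independently from $\nu_t$, and independent standard normals $\eta_{t,i}$ with daily means $\bar\eta_t$. Set

$$\tilde z_{t,i}=w_t/\sqrt M+\eta_{t,i}-\bar\eta_t,\qquad \tilde x_{t,i}=e^{\varepsilon u_{t,i}}\tilde z_{t,i}.\tag{3}$$

Let $\tilde S$ collect the $\tilde x_{t,i}$, sorted within each day.

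**Lemma 1.** *Under (A1)–(A3), the total variation distance between the laws of $(S,B_T)$ and $(\tilde S,B_T)$ tends to zero.*

**Proof.** See Appendix. $\Box$

This is the main technical result. Since it holds in total variation, it controls all measurable functions of the sorted returns at once. A central limit theorem for finitely many realized measures cannot do that.

Even $G_\infty$ does not reveal the closing volatility. Define

$$\Gamma_\ell(a,b)=\sqrt{\ell(a)\ell(b)}\,\exp\left(\frac12\left|\int_a^b\frac{dx}{\ell(x)}\right|\right)$$

if $\ell>0$ on the closed interval between $a$ and $b$, and $\Gamma_\ell(a,b)=0$ otherwise.

**Lemma 2.** *Under (A1), the conditional density of $(B_1,\dots,B_T)$ given $G_\infty$ exists and is proportional to*

$$\prod_{t=1}^T\Gamma_{\ell_t}(y_{t-1},y_t)\exp\left(-\frac{(w_t-\rho(y_t-y_{t-1}))^2}{2\bar\rho^2}\right),\qquad y_0=0.$$

**Proof.** See Appendix. $\Box$

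The one-day kernel follows quickly from the theorem of Ray (1963), and we claim no novelty for it. See Leuridan (1998) for local times at a fixed time.

## 4 Bounds for Quantile Forecasts

### 4.1 Realized volatility

Define

$$\kappa_{T,k}=\frac{R(m_{T+1,1}\mid G_k)}{R(m_{T+1,1}\mid\mathcal F_T)}.$$

These constants do not involve $M$ or $\varepsilon$.

**Proposition 1.** *Assume (A1)–(A3), and that $\varepsilon^j\sqrt M\to\infty$ for every integer $1\le j\le k$. Then*

$$\Lambda_{T,M}(S)\to\kappa_{T,k},\qquad \Lambda_{T,M}(\text{ordered returns})\to1.$$

*For finite $k$, the first limit is attained by functions of $r_t$ and the power variations of orders $2,4,\dots,2k$. Moreover, $\kappa_{T,k}\downarrow\kappa_{T,\infty}>1$ as $k\to\infty$, and $\kappa_{T,1}>\kappa_{T,2}$ for $T\ge2$.*

**Proof.** See Appendix. $\Box$

The last inequality shows that the threshold $M^{-1/4}$ is sharp. On the step below it, no order-blind measure adds anything to the daily return and realized variance. On the step above it, realized quarticity does.

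### 4.2 Linear quantile models and semivariances

On the first step everything is explicit. We can also include the case in which the sampling error of $RV_t$ is comparable to the daily movement of volatility.

**Proposition 2.** *Assume (A1), $M\varepsilon^4\to0$ and $1/(2M\varepsilon^2)\to\omega\in[0,\infty)$. Assign a constant $c$ to each information set as follows.*

| Information $\mathcal A$ on days $1,\dots,T$ | $c$ |
|---|---|
| $RV_t$ | $0$ |
| $RS_t^-,\ RS_t^+$ | $8\rho^2/(3\pi)$ |
| $r_t,\ RV_t$ | $\rho^2$ |
| $S_t$ | $\rho^2$ |

*Put $s=1-c$, $h=\frac1{12}+\omega$ and $\vartheta=(\sqrt s-2\sqrt h)/(\sqrt s+2\sqrt h)$. Then, for every $\alpha$,*

$$\Lambda_{T,M}(\mathcal A)\to\left(1+\frac{P_T(c)}{1/3+\omega}\right)^{1/2},\qquad P_T(c)=\sqrt{sh}\ \frac{1-\vartheta^{2T}}{1+\vartheta^{2T}}.\tag{4}$$

*In the first three cases the limit is attained by forecasts that are affine in $(RV_t^{1/2})_t$, in $((RS_t^\pm)^{1/2})_t$, and in $(r_t,RV_t^{1/2})_t$, respectively.*

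**Proof.** See Appendix. $\Box$

For $\omega=0$ and $T\to\infty$, the limit in (4) becomes $\big(1+\frac12\sqrt{3(1-c)}\big)^{1/2}$. At $c=0$ this is $(1+\sqrt3)/2$, the value implied by Working's calculation for linear prediction of an averaged random walk. The new content of (4) is that no measurable function of the given information improves on the linear forecast.

The constant $8/(3\pi)$ is the squared correlation of $N$ and $N|N|$ for a standard normal $N$. It is implicit in the limit theorem of Barndorff-Nielsen, Kinnebrock and Shephard (2010). In the present regime, the whole value of splitting $RV_t$ by sign is that it gives a noisy copy of the daily return.

As $T\to\infty$, the limiting optimal weights on $(RS_T^\mp)^{1/2}$ take the form

$$\frac{1+\vartheta}{\sqrt2}\ \mp\ \frac{2\rho(1-\vartheta)}{3\sqrt\pi}\,\varepsilon\sqrt M.\tag{5}$$

Negative leverage thus makes the downside dominate without any jumps. When $\omega=0$ and $\rho\ne0$, the weights diverge. The gain is then invisible to asymptotics on a compact parameter set, such as those in Proposition 1 of Žikeš and Baruník.

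The bound is broken by keeping some of the order. If returns and realized variances are recorded for $J$ equal sessions per day, the long-history value of $P_T(\rho^2)$ falls to $\big((1-\rho^2)(\omega+1/(12J^2))\big)^{1/2}$. The table gives the long-history loss ratios for $\rho=-0.7$.

| Information | $\omega=0$ | $\omega=1/12$ |
|---|---|---|
| Realized variance | 1.366 | 1.407 |
| Semivariances | 1.289 | 1.322 |
| All order-blind measures | 1.272 | 1.304 |
| $J$ ordered sessions, $J\to\infty$ | 1.000 | 1.223 |

With $M=78$, the value $\omega=1/12$ gives an innovation variance for $\log RV_t$ of about $0.25$, the figure Žikeš and Baruník report for the S&P 500. The weights (5) are then about $1.35$ on the downside and $0.02$ on the upside, which resembles their finding that the upside has almost no role. These numbers evaluate limit formulas and are only an illustration.

### 4.3 Returns

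For return quantiles the cost of losing the order is of second order in $\varepsilon$. Let $\zeta_\alpha$ be the standard normal $\alpha$-quantile.

**Proposition 3.** *Let $\alpha\ne1/2$. Under the conditions of Proposition 1, take $\mathcal A=S$ and $P=\mathbb E\operatorname{Var}(B_T\mid G_k)$. Under those of Proposition 2, take any of its information sets and $P=P_T(c)$. In both cases,*

$$\frac{R(r_{T+1}\mid\mathcal A)}{R(r_{T+1}\mid\mathcal F_T)}=1+\tfrac12\zeta_\alpha^2P\varepsilon^2+o(\varepsilon^2).$$

**Proof.** See Appendix. $\Box$

## 5 Fixed Volatility of Volatility

Without leverage we can hold the model fixed. Let $\sigma_t=e^{\varepsilon H_t}$, where $H$ is either $B$ or the stationary solution of $dH_t=-\lambda H_t\,dt+dB_t$ with $\lambda>0$. Include $H_0$ in $\mathcal F_0$. Let $\ell_t$ now be the occupation density of $H$ on day $t$, and put $IV_t=\int_{t-1}^t\sigma_s^2ds$.

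**Proposition 4.** *Let $\rho=0$ and fix $\varepsilon>0$. Then $\Lambda_{T,M}(\text{ordered returns})\to1$, whereas*

$$\Lambda_{T,M}(S)\to\frac{R(IV_{T+1}^{1/2}\mid\ell_1,\dots,\ell_T)}{R(IV_{T+1}^{1/2}\mid\mathcal F_T)}\ge1+\delta$$

*for some $\delta>0$ that does not depend on $T$.*

**Proof.** See Appendix. $\Box$

## 6 Conclusion

In model (1), with $\varepsilon$ between $M^{-1/2}$ and $M^{-1/4}$ as in Proposition 2, a linear quantile model in daily returns and realized volatility is asymptotically optimal among all order-blind forecasts. Semivariance regressions fall short of it by an explicit amount. Further improvement requires the timing of intraday returns or outside information such as option prices.

Some questions remain. We have no closed form for $\kappa_{T,k}$ when $k\ge2$, and we have proved strict decrease only from $k=1$ to $k=2$. We have not treated fixed $\varepsilon$ together with leverage, nor jumps or microstructure noise.

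## Appendix: Proofs

Constants $C$ do not depend on $M$, and $N$ denotes a standard normal variable with density $\varphi$. We use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$ throughout. We begin with two auxiliary lemmas. Han and Niles-Weed (2024) prove a stronger form of the first for small $\delta$, but this elementary version is enough.

**Lemma 3.** *Let densities $p_1,\dots,p_d$ have average $\bar p$, with $\chi^2(p_i\|\bar p)\le\delta$ for all $i$. Draw once from each, independently, and list the draws in uniformly random order. The resulting law has KL divergence at most $\delta(1+\log d)$ from $\bar p^{\otimes d}$.*

**Proof.** Apply the chain rule. By convexity, each term can only increase if we also condition on which densities have been used. When $j$ densities remain, the next draw has as its density the average over a uniformly random $j$-subset. The functions $p_i-\bar p$ sum to zero, so two of them sampled without replacement have nonpositive expected inner product in $L^2(1/\bar p)$. The expected $\chi^2$ divergence of that average from $\bar p$ is therefore at most $\delta/j$. Sum over $j$. $\Box$

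**Lemma 4.** *Let $b,b'$ be independent standard normal vectors in $\mathbb R^M$, and let $z=\rho b+\bar\rho b'$ with $|\rho|<1$. Split the indices into blocks of size at least $n\ge2$, and let $\theta_1,\dots,\theta_J$ be the block sums of $b$. Then the conditional mutual information satisfies*

$$I\Big(\operatorname{sort}(z);\ \theta_1,\dots,\theta_J\ \Big|\ \sum_ib_i\Big)\le C\,\frac{\log M}{n}.$$

**Proof.** Let $Z_j$ be the sorted entries of $z$ in blocks $j,\dots,J$, and let $d_j\ge(J-j+1)n$ be their number. Put $\Sigma_j=\theta_j+\dots+\theta_J$. In the $j$-th term of the chain rule, reveal the entries of $z$ in the earlier blocks. Since blocks are independent, that term is at most $I(Z_j;\theta_j\mid\Sigma_j)$. The term with $j=J$ is zero.

For $j<J$, restrict $b$ and $z$ to these $d_j$ indices. Let $e$ be the indicator of block $j$, centered and scaled to unit length. Given $\Sigma_j$, the sum $\theta_j$ is equivalent to $\xi=\langle e,b\rangle$, which is independent of $\Sigma_j$.

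By Mehler's formula, the likelihood ratio of $(z,\Sigma_j)$ given $\xi$ to its unconditional law is $\sum_{l\ge0}\rho^lh_l(\xi)h_l(\langle e,z\rangle)$, where the $h_l$ are the orthonormal Hermite polynomials. Sorting averages this ratio over permutations of $e$. Let $U$ be the inner product of $e$ with a uniformly permuted copy of itself. Then $|U|\le1$, $\mathbb EU=0$ and $\mathbb EU^2=1/(d_j-1)$. Bounding KL by $\chi^2$,

$$I(Z_j;\theta_j\mid\Sigma_j)\le\sum_{l\ge1}\rho^{2l}\,\mathbb EU^l\le\frac{\rho^4}{(1-\rho^2)(d_j-1)}.$$

Sum over $j$. $\Box$

**Proof of Lemma 1.** Let $b_{t,i}$ and $z_{t,i}$ be $\sqrt M$ times the intraday increments of $B$ and $W$. Split each day into blocks of between $n$ and $2n$ consecutive intervals, where $n=\lceil\log^2M\rceil$. Let $\Theta$ collect the values of $B$ at the block boundaries, which include $B_T$.

Let $v_{t,i}$ be the value of $\varepsilon B$ at the start of the block containing interval $i$, and let $\mu_t$ be the empirical law of $(v_{t,i})_i$. Given $(B,B')$, draw $v^*_{t,i}$ independently from $\mu_t$. Dropping the index $t$, we pass through the arrays

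$$x_i,\qquad e^{v_i}z_i,\qquad e^{v_i^*}z_i,\qquad e^{v_i^*}\tilde z_i,\qquad e^{\varepsilon u_i}\tilde z_i.$$

We show that each move changes the joint law of $\Theta$ and the sorted array by $o(1)$ in total variation. In each step the days are independent under the conditioning used, so it suffices to treat one day.

Write $p_{v,b}$ for the density of $e^v(\rho b+\bar\rho N)$, and $p_{\mu,b}=\int p_{v,b}\,\mu(dv)$. Fix $K$. For $|b^\circ|\le\log M$, put $y=(x-\rho b^\circ)/\bar\rho$ and $\|g\|^2=\int g(x)^2e^{0.6y^2}dx$. On the box $|v|\le K\varepsilon$, $|b-b^\circ|\le\varepsilon$, we have

$$p_{v,b}(x)=e^{-v}\bar\rho^{-1}\varphi(y'),\qquad y'=(xe^{-v}-\rho b)/\bar\rho=e^{-v}y+O(\varepsilon\log M).$$

Also, $\partial_v^jp_{v,b}/p_{v,b}$ is a polynomial in $(y',b)$ of degree at most $j$ in $b$. For large $M$ it follows that $p_{v,b}\ge C^{-1}e^{-0.6y^2}$, that $|\partial_bp_{v,b}|\le Ce^{-0.4y^2}$, and that $|\partial_v^jp_{v,b}|\le C_j(1+|b^\circ|)^je^{-0.4y^2}$. Hence, for any mixtures $f,f'$ over the box,

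$$\chi^2(f'\|f)\le C\|f-f'\|^2,\qquad\|\partial_bp_{v,b}\|\le C,\qquad\|\partial_v^jp_{v,b}\|\le C_j(1+|b^\circ|)^j.\tag{6}$$

*Step 1: freezing volatility on blocks.* Given $B$, the $x_i$ are independent Gaussians. On interval $i$, put $g_s=e^{\varepsilon B_s-v_i}-1$. The conditional mean of $e^{-v_i}x_i$ differs from $\rho b_i$ by $\rho\sqrt M\int g\,dB$. Its conditional standard deviation differs from $\bar\rho$ by at most $(M\int g^2ds)^{1/2}$. Both differences have second moment $O(\varepsilon^2n/M)$.

The squared Hellinger distance from the law of $z_i$ given $B$ is at most $C$ times the sum of the squares of these differences. By subadditivity, the expected squared Hellinger distance between the first two arrays is $O(\varepsilon^2n)=o(1)$.

*Step 2: detaching volatilities from shocks.* Condition on $B$, and work on the event $\sup_{s\le T}|B_s|\le K$, $\max_i|b_i|\le\log M$. Its limiting probability is arbitrarily close to one for large $K$.

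Cut $[-\log M,\log M]$ into $O(\varepsilon^{-1}\log M)$ cells of length at most $\varepsilon$. Group the indices by the cell containing $b_i$, and in each cell use the norm with $b^\circ$ at its center. The sorted array is a function of the samples obtained by shuffling within each group.

Apply Lemma 3 in each group, both to $(p_{v_i,b_i})_i$ and to $(p_{\mu,b_i})_i$. By (6) we may take $\delta=C\varepsilon^2\log^2M$. Replacing all groups by i.i.d. samples from their average densities thus costs $O(\varepsilon\log^4M)$ in KL divergence, for either array.

It remains to compare the two i.i.d. samples. In a group of size $d\ge1$, their KL divergence is at most $C\|A\|^2/d$, where

$$A=\sum_{i:\,b_i\in\text{cell}}(p_{v_i,b_i}-p_{\mu,b_i}).$$

We bound $A$ on average over $B$. Let $\pi_0=\mathbb P(N\in\text{cell})$. For fixed $|v|\le K\varepsilon$, let $\Xi_i(v)$ be $\mathbf 1\{b_i\in\text{cell}\}(p_{v,b_i}-p_{0,b_i})$ minus its expectation. Since $\mu$ is the empirical law of the $v_i$, the subtracted expectations cancel, and

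$$A=\sum_{i=1}^M\Xi_i(v_i)-\int\sum_{i=1}^M\Xi_i(v)\,\mu(dv).$$

Truncate $v_i$ at $\pm K\varepsilon$, which changes nothing on our event. Each $v_i$ is known before $b_i$ is drawn, so the first sum is a martingale in a Hilbert space. By (6), its expected squared norm is at most $CM\pi_0\varepsilon^2\log^2M$.

Because $\Xi_i(0)=0$, the norm of the second term is at most $\int_{-K\varepsilon}^{K\varepsilon}\|\sum_i\partial_v\Xi_i(v)\|\,dv$. The summands are i.i.d. and centered, so the second moment of this integral obeys the same bound.

With probability tending to one, every nonempty group has $d\ge M\pi_0/(16\log M)$. This is trivial when $M\pi_0\le16\log M$. Otherwise Chernoff's inequality gives $\mathbb P(d<M\pi_0/2)\le M^{-2}$, and there are $o(M)$ cells. Summing over cells,

$$\sum\|A\|^2/d=O_p(\varepsilon\log^4M)=o_p(1).$$

The conditional total variation distance between the second and third sorted arrays therefore tends to zero in probability, and hence in mean.

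*Step 3: forgetting the block sums.* The law of $\tilde z$ given $\Theta$ equals the law of $z$ given $\sum_ib_i$ alone. By Lemma 4, the laws of $\operatorname{sort}(z)$ and $\operatorname{sort}(\tilde z)$ given $\Theta$ have expected KL divergence $O(1/\log M)$. The measure $\mu$ is a function of $\Theta$. So the third and fourth sorted arrays arise from these two sorted vectors through the same Markov kernel.

*Step 4: matching moments.* We may write $\tilde z=\rho\tilde b+\bar\rho\tilde b'$, where $\tilde b$ and $\tilde b'$ are built as in (3) from the daily increments of $B$ and $B'$, with independent noises. Both are standard normal vectors, and $\tilde b'$ is independent of $(B,\nu,\tilde b)$.

Given $(B,\nu,\tilde b)$, the last two arrays have independent entries with densities $p_{\mu,\tilde b_i}$ and $p_{\nu^\varepsilon,\tilde b_i}$, where $\nu^\varepsilon$ is the law of $\varepsilon u_i$. Work on the event that $\sup_{s\le T}|B_s|\le K$, that $\nu$ is supported in $[-K,K]$, and that $\max_i|\tilde b_i|\le\log M$.

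Let $\Delta$ be the largest oscillation of $B$ on a block, so that $\Delta^2=O_p(n\log M/M)$. For finite $k$, the moments of $\mu$ and $\nu^\varepsilon$ up to order $k$ differ by at most $C\varepsilon\Delta$. A Taylor expansion in $v$, together with (6) at $b^\circ=\tilde b_i$, gives

$$\chi^2(p_{\mu,\tilde b_i}\|p_{\nu^\varepsilon,\tilde b_i})\le C(1+|\tilde b_i|)^{2k+2}(\varepsilon^2\Delta^2+\varepsilon^{2k+2}).$$

The sum over $i$ is $O_p(\varepsilon^2n\log M+M\varepsilon^{2k+2})=o_p(1)$.

For $k=\infty$, $\nu$ is the occupation measure itself, so $\mu$ and $\nu^\varepsilon$ can be coupled within distance $\varepsilon\Delta$. The bound is then $C(1+|\tilde b_i|)^2\varepsilon^2\Delta^2$, with the same conclusion. $\Box$

**Proof of Lemma 2.** We use the following theorem (Ray, 1963; Biane and Yor, 1988). Stop $B$ at an independent exponential time of mean 2, with endpoint $b$ and occupation density $\ell$. Then $b$ has density $e^{-|b|}/2$ and is independent of $\ell(0)$, which is standard exponential. Given $b>0$ and $\ell(0)$, the processes $(\ell(x))_{x\ge0}$ and $(\ell(-x))_{x\ge0}$ are independent solutions of

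$$dZ_x=2\sqrt{Z_x}\,d\beta_x+(\iota(x)-2Z_x)\,dx,$$

where $\beta$ is a Brownian motion, and $\iota(x)=2\cdot\mathbf 1\{x<b\}$ and $\iota=0$, respectively. The case $b<0$ is symmetric.

Let $Q$ be the law of $\ell$ with $\iota=0$ on both sides. Given $b>0$, the process does not reach zero on $[0,b]$. Girsanov's theorem, localized away from zero, shows that its law has $Q$-density

$$\exp\left(\int_0^b\frac{dZ}{2Z}+b-\int_0^b\frac{dx}{2Z}\right)=e^b\sqrt{\frac{Z_b}{Z_0}}\exp\left(\int_0^b\frac{dx}{2Z}\right)$$

on $\{Z_b>0\}$, and density zero elsewhere. The equality uses $d\log Z=dZ/Z-2\,dx/Z$. Hence $b$ given $\ell$ has density proportional to $\Gamma_\ell(0,b)$. The duration $\int\ell$ is a function of $\ell$, so this holds for almost every fixed duration, and by scaling for duration one.

Now start the motion from Lebesgue measure and run it for one unit of time. The law of $\ell$ is $\sigma$-finite. By time reversal, the conditional law of the two endpoints given $\ell$ is symmetric. By the last paragraph it has a density of the form $g_\ell(a)\Gamma_\ell(a,b)$. Symmetry forces $g_\ell$ to be constant on the interval $\{\ell>0\}$.

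So for almost every starting point $a$, the law of the endpoint and $\ell$ is $\Gamma_\ell(a,b)\,db$ times a measure in $\ell$ that does not depend on $a$. Use this for days $2,\dots,T$, and the formula with $a=0$ for day 1. The Markov property and the Gaussian law of $w_t$ given $B$ complete the proof. $\Box$

**Preliminaries on the loss.** The functional $R(\cdot\mid\mathcal A)$ is translation invariant, positively homogeneous and 1-Lipschitz in $L^1$. Independent randomization does not lower it. For an integrable $Y$ we have two further facts.

**(F1)** If the laws of $(Z_M,Y)$ and $(\tilde Z_M,Y)$ merge in total variation, then $R(Y\mid Z_M)-R(Y\mid\tilde Z_M)\to0$. Indeed, by the Lipschitz property we may truncate $Y$ to a bounded interval. Forecasts can then be restricted to that interval, and the loss is bounded.

**(F2)** If $(\hat G_M,Y)$ converges in law to a finite-dimensional vector $(G,Y)$, then $\limsup R(Y\mid\hat G_M)\le R(Y\mid G)$. Indeed, the optimal forecast can be approximated in $L^1$ by bounded continuous functions of $G$.

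Assume (A1) and (A2). Let $f$ be $x$, $x|x|$ or an even power, and let $d$ be its degree. In every $L^p$,

$$\frac1M\sum_if(x_{t,i})=\mathbb Ef(N)\int_{t-1}^t\sigma_s^d\,ds+\frac1M\sum_i\big(f(z_{t,i})-\mathbb Ef(N)\big)+O(\varepsilon/\sqrt M).\tag{7}$$

To check this, let $\sigma_i$ be the volatility at the start of interval $i$. Then $x_i=\sigma_iz_i+O(\varepsilon/\sqrt M)$. The Riemann sum error and the martingale $M^{-1}\sum_i(\sigma_i^d-1)(f(z_i)-\mathbb Ef(N))$ are also $O(\varepsilon/\sqrt M)$.

Suppose $1/(2M\varepsilon^2)\to\omega$. By (7), $(RV_1^{1/2}-1)/\varepsilon$ is bounded in every $L^p$ and converges in law to a centered normal variable with variance $1/3+\omega$. Moreover, $RV_{T+1}^{1/2}$ is $e^{\varepsilon B_T}$ times a copy of $RV_1^{1/2}$ that is independent of $\mathcal F_T$. Coupling these copies so that the convergence holds in $L^2$ gives, uniformly in $\mathcal A\subset\mathcal F_T$,

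$$\varepsilon^{-1}R(RV_{T+1}^{1/2}\mid\mathcal A)=R(Y\mid\mathcal A)+o(1),\qquad Y=B_T+\sqrt{1/3+\omega}\,N,\tag{8}$$

with $N$ independent of everything else.

**Proof of Proposition 1.** Here $\omega=0$, so we can take $Y=m_{T+1,1}$. Since $\tilde S$ is a randomization of $G_k$, Lemma 1, (F1) and (8) give $\liminf\Lambda_{T,M}(S)\ge\kappa_{T,k}$.

For the converse, let $j\le k$. By (7),

$$\frac1{(2\varepsilon)^j}\sum_{p=0}^j\binom jp(-1)^{j-p}\frac{M^{-1}\sum_ix_{t,i}^{2p}}{\mathbb EN^{2p}}=\int_{t-1}^t\left(\frac{\sigma_s^2-1}{2\varepsilon}\right)^jds+O_p\left(\frac1{\varepsilon^j\sqrt M}\right).$$

This converges in probability to $m_{t,j}$, and $r_t\to w_t$. So (F2) gives the matching upper bound for finite $k$. Martingale convergence gives $\kappa_{T,k}\downarrow\kappa_{T,\infty}$, and with it the case $k=\infty$.

With ordered returns, average $x_{T,i}^2$ over the last $d_M$ intervals, where $d_M/M\to0$ and $\varepsilon^2d_M\to\infty$. Subtracting one and dividing by $2\varepsilon$ gives a consistent estimator of $B_T$. By (F2), the loss ratio tends to one.

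The optimal $\mathcal F_T$-measurable forecast of $Y$ is unique and equals $B_T+\zeta_\alpha/\sqrt3$. If $\kappa_{T,\infty}=1$, then $B_T$ would be a function of $G_\infty$. This contradicts Lemma 2.

Finally, suppose $T\ge2$ and $\kappa_{T,1}=\kappa_{T,2}$. Write $\mathbb E[B_T\mid G_1]=a'G_1$. The optimal forecast given $G_1$ is $q=a'G_1+\text{const}$. It must also be optimal given $G_2$, so $\mathbb P(Y\le q\mid G_2)=\alpha$.

Expand $dB$ on day $T$ in the basis $\sqrt2\sin(l\pi s)$, with standard normal coefficients $\xi_l$. Then

$$m_{T,2}-m_{T,1}^2=\sum_{l\ge1}\xi_l^2/(l\pi)^2.$$

Let $\mathbb P_\gamma$ have density proportional to $\exp(-\gamma(m_{T,2}-m_{T,1}^2))$. This is again a centered Gaussian measure. The only change is that $\xi_l$ has variance $(1+2\gamma/(l\pi)^2)^{-1}$. The density is a function of $G_2$, so $\mathbb P_\gamma(Y\le q\mid G_1)=\alpha$. By Gaussianity,

$$\mathbb E_\gamma[(B_T-a'G_1)G_1]=0\qquad\text{for all }\gamma\ge0.$$

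Let $\gamma\to\infty$. In the limit, $B_T=m_{T,1}=B_{T-1}$ and $w_T=\bar\rho(B'_T-B'_{T-1})$. The covariance of $G_1$ stays nonsingular, because $B_{T-1}$ is not a linear combination of the $w_t$ and $m_{t,1}$ with $t<T$. Hence $a'G_1$ is the coordinate $m_{T,1}$. But under $\mathbb P$ we have $\operatorname{Cov}(B_T-m_{T,1},m_{T,1})=1/6\ne0$, a contradiction. $\Box$

**Proof of Proposition 2.** By Lemma 1 with $k=1$, we may replace $x_{t,i}$ by $e^{\varepsilon m_{t,1}}\tilde z_{t,i}$. The $\tilde z_{t,i}$ are i.i.d. standard normal and are independent of $B$ given $(w_t)_t$. The direction of each centered daily vector is uniform, and independent of its length, its mean and $B$. Thus $\tilde S$ is a randomization of its own daily returns and realized variances, and the fourth case reduces to the third.

Put $V_t=M^{-1/2}\sum_i(\tilde z_{t,i}^2-1)$ and $D_t=M^{-1/2}\sum_i\tilde z_{t,i}|\tilde z_{t,i}|$. We use Prokhorov's theorem (see Bally and Caramellino, 2016): for i.i.d. vectors with finite nonsingular covariance, the central limit theorem holds in total variation if some convolution power has an absolutely continuous component.

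The sum of three copies of $(N,N^2,N|N|)$ has such a component, since the Jacobian is nonzero at three distinct nonzero points of mixed signs. So $(w_t,V_t,D_t)$ converges in total variation to a centered Gaussian vector. Its variances are $1,2,3$, and its only nonzero covariance is $\operatorname{Cov}(w_t,D_t)=\sqrt{8/\pi}$. The convergence holds jointly with $B$, whose law given $(w_t)_t$ does not depend on $M$.

With $\chi_t=1+V_t/\sqrt M$, the simulated data satisfy

$$\frac{\log RV_t}{2\varepsilon}=m_{t,1}+\frac{\sqrt M\log\chi_t}{2\varepsilon\sqrt M},\qquad\frac{r_t}{RV_t^{1/2}}=\frac{w_t}{\chi_t^{1/2}},\qquad\frac{\sqrt M(RS_t^+-RS_t^-)}{RV_t}=\frac{D_t}{\chi_t}.$$

The map $(w,V,D)\mapsto(w\chi^{-1/2},\sqrt M\log\chi,D/\chi)$ is injective and tends to the identity in $C^1$ on compact sets. The Gaussian limit of $(B_T,(m_{t,1},w_t,V_t,D_t)_t)$ is nonsingular. By change of variables and Scheffé's lemma, the three displayed statistics converge in total variation, jointly over $t$ and with $B_T$, to the nonsingular Gaussian vector formed by

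$$a_t=m_{t,1}+\sqrt\omega\,N_t,\qquad w_t,\qquad D_t=\sqrt{8/\pi}\,w_t+\sqrt{3-8/\pi}\,N_t'.\tag{9}$$

Here the $N_t$ and $N_t'$ are independent standard normals.

By (F1) and (8), it remains to predict $Y$ in model (9). We observe $a_t$ together with nothing, $D_t$ or $w_t$. This second signal has squared correlation $c$ with $\xi_t=B_t-B_{t-1}$, so it leaves $\xi_t$ with variance $s$. Also, $a_t$ equals $B_{t-1}+\xi_t/2$ plus an independent error of variance $h$. The filtering variance of $B_t$ therefore satisfies $P_0=0$ and

$$P_t=P_{t-1}+s-\frac{(P_{t-1}+s/2)^2}{P_{t-1}+s/4+h}=\frac{(s/4+h)P_{t-1}+sh}{P_{t-1}+s/4+h}.$$

Each step multiplies $(\sqrt{sh}-P)/(\sqrt{sh}+P)$ by $\vartheta^2$, which gives $P_T(c)$. The minimal tick loss of a Gaussian variable is $\varphi(\zeta_\alpha)$ times its standard deviation. This proves (4).

The optimal forecast in (9) is affine. In the original model, (7) gives $RS_t^\pm=\frac12+O(\varepsilon)$ in every $L^p$. Hence

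$$(RS_t^\pm)^{1/2}=(RS_t^\pm+\tfrac12)/\sqrt2+O(\varepsilon^2),\qquad\varepsilon^2=o(M^{-1/2}).$$

By (7) and the central limit theorem, the statistics

$$\frac{RV_t^{1/2}-1}{\varepsilon},\qquad\frac{(RS_t^+)^{1/2}+(RS_t^-)^{1/2}-\sqrt2}{\sqrt2\,\varepsilon},\qquad r_t,\qquad\sqrt{2M}\big((RS_t^+)^{1/2}-(RS_t^-)^{1/2}\big)$$

are bounded in $L^2$ and converge in law, jointly with $B_T$, to $a_t,a_t,w_t,D_t$. Substituting them into the affine forecast proves attainment.

In the steady state, the filter puts weight $1+\vartheta$ on $a_T$ and weight $(1-\vartheta)/2$ on $\mathbb E[\xi_T\mid D_T]=\rho\sqrt{8/\pi}\,D_T/3$. This gives (5). For $J$ sessions, the same construction applies with $(s,h)$ replaced by $(s/J,\ 1/(12J)+J\omega)$. $\Box$

**Proof of Proposition 3.** The return $r_{T+1}$ is $e^{\varepsilon B_T}$ times a copy of $r_1$ that is independent of $\mathcal F_T$. Let $F_\varepsilon$ be the distribution function of $r_1$ and $u_\varepsilon$ its $\alpha$-quantile. Given $B$, the return $r_1$ is Gaussian, with density at most $C\exp(\sup_{s\le1}|B_s|)$. Dominated convergence shows that $F_\varepsilon'\to\varphi$ uniformly. Thus $u_\varepsilon\to\zeta_\alpha\ne0$. Also, $R(r_{T+1}\mid\mathcal F_T)\to\varphi(\zeta_\alpha)$.

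Write a forecast as $u_\varepsilon(1+\varepsilon a)$. Given $\mathcal F_T$ with $B_T=y$, its excess loss divided by $\varepsilon^2$ is

$$\psi_\varepsilon(a,y)=\varepsilon^{-2}e^{\varepsilon y}\int_{u_\varepsilon}^{u_\varepsilon(1+\varepsilon a)e^{-\varepsilon y}}(F_\varepsilon(u)-\alpha)\,du.$$

This function is nonnegative, convex in $a$, and at most $C(1+a^2)e^{C|y|}$. It converges locally uniformly to $C_\alpha(a-y)^2$, where $C_\alpha=\varphi(\zeta_\alpha)\zeta_\alpha^2/2$. Bounded continuous forecasts, as in (F2), show that the upper limit of the minimal scaled excess loss is at most $C_\alpha P$.

For the lower bound, let $[\cdot]_K$ denote truncation to $[-K,K]$. By convexity, $\psi_\varepsilon(a,y)\ge C_\alpha([a]_K-[y]_K)^2-o(1)$, uniformly in $a\in\mathbb R$ and $|y|\le K'$. The right side is bounded, so the total variation approximations apply. The lower limit is therefore at least

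$$C_\alpha\big(\mathbb E\operatorname{Var}([B_T]_K\mid G)-4K^2\,\mathbb P(|B_T|>K')\big),$$

where $G$ is $G_k$ or the relevant observations in (9). Let $K'\to\infty$ and then $K\to\infty$. $\Box$

**Proof of Proposition 4.** Consider one day. Let $\bar H_i$ be the average of $H$ on interval $i$. Let $F_M$ be the empirical distribution function of these averages, and $F$ the distribution function of the occupation measure. We claim that

$$\int|F_M-F|\,dx=O_p(M^{-3/4}).\tag{10}$$

This rate is known for point samples (Ngo and Ogawa, 2011). We give a Fourier argument for averages, in the spirit of Altmeyer (2021). By translation invariance and Girsanov's theorem, it suffices to take $H=B$ on $[0,1]$.

At frequency $\xi=\tau\sqrt M$, the two characteristic functions differ by $M^{-1}\sum_je^{\mathrm i\xi B_{(j-1)/M}}\gamma_j$. Each $\gamma_j$ is independent of the past and is distributed as $e^{\mathrm i\tau\int_0^1B}-\int_0^1e^{\mathrm i\tau B}$. The linear terms in $\tau$ cancel, so $\mathbb E|\gamma_j|^2\le C\min(1,\tau^4)$. Summing a geometric series gives

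$$\mathbb E\Big|\sum_je^{\mathrm i\xi B_{(j-1)/M}}\Big|^2\le M(1+4\tau^{-2}).$$

Splitting $\gamma_j$ into its mean and a martingale difference, the difference of characteristic functions has second moment at most $CM^{-1}\min(1,\tau^2)$. By Plancherel's theorem,

$$\mathbb E\int(F_M-F)^2dx\le\frac CM\int\frac{\min(1,\xi^2/M)}{\xi^2}\,d\xi\le CM^{-3/2}.$$

Since $F_M-F$ vanishes outside the range of the path, Cauchy–Schwarz gives (10).

Let $q_i=M\int_{(i-1)/M}^{i/M}F^{-1}(u)\,du$, which is a function of $\ell_t$. The quantile functions $F_M^{-1}$ and $F^{-1}$ differ by at most the largest oscillation of $H$ on an interval, which is $O_p(\sqrt{\log M/M})$. The sorted averages thus satisfy

$$\sum_i(\bar H_{(i)}-q_i)^2\le M\,\|F_M^{-1}-F^{-1}\|_\infty\int|F_M-F|\,dx=O_p\big(M^{-1/4}\sqrt{\log M}\big).$$

Given $H$, the $x_{t,i}$ are independent centered Gaussians with log standard deviations $\varepsilon\bar H_i+O_p(\log M/M)$, uniformly in $i$. Relabeling them in increasing order of $\bar H_i$ does not change $S_t$. By subadditivity of the squared Hellinger distance, the law of $S_t$ given $H$ is within $o_p(1)$ in total variation of that of sorted independent centered Gaussians with standard deviations $e^{\varepsilon q_i}$. The latter law depends only on $\ell_t$. Since $RV_{T+1}^{1/2}\to IV_{T+1}^{1/2}$ in $L^1$, (F1) gives the lower bound.

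Even power variations consistently estimate $\int_{t-1}^t\sigma_s^{2p}ds$ for every $p$, and these integrals determine $\ell_t$. So (F2) and martingale convergence give the upper bound. The ordered returns consistently estimate $H_T$, so their loss ratio tends to one.

For the gap, reveal $\mathcal F_{T-1}$ and $\ell_T$. This can only lower the limiting ratio. The new ratio does not depend on $T$, by stationarity or by the scaling argument for (2).

Given $\mathcal F_T$, the law of $IV_{T+1}^{1/2}$ has support $[0,\infty)$, so its $\alpha$-quantile is unique. Raising $H_T$ by $d>0$ multiplies $IV_{T+1}^{1/2}$ by at least $\exp(\varepsilon de^{-\lambda})$, with $\lambda=0$ when $H=B$. The quantile is therefore strictly increasing in $H_T$. A ratio of one would make $H_T$ a function of $\mathcal F_{T-1}$ and $\ell_T$. But $H_T$ has a conditional density, by Lemma 2 with $T=1$ and $\rho=0$ together with Girsanov's theorem. So the ratio exceeds one. $\Box$
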